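\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\begin{document}

\title[The Cooperative Beam Tracking Theorem]
{A Short Proof of the Cooperative Beam Tracking Theorem,
with Corrected Hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two stations of an optical link keep their alignment by tracking each
other's beam. A theorem of Komaee writes the expected received energy as
the solution of a backward equation minus a penalty for imperfect
control, and states that each detected photon strictly increases this
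solution. We show that both statements are false as printed, and give a
short proof of a corrected theorem. A telescoping sum yields an exact
energy formula for all admissible controls. It reduces to Komaee's
formula under a condition on the photon rates that his proof uses
tacitly. An order-preserving contraction shows that a photon never
decreases the solution. For positive definite covariances, the increase
is strict at almost every time if the objective is nontrivial and the
optical powers and the output matrix do not vanish. It is strict at every
time before the horizon if that matrix is also right continuous.
\end{abstract}

\maketitle

\section{Introduction}
A narrow laser beam reaches a moving receiver only if it is steered
continually. In \textit{cooperative beam tracking}, each of two stations
steers by the light it receives from the other. Komaee~\cite{K07} posed
the maximization of the received energy as a stochastic control problem,
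building on the filter of Rhodes and Snyder~\cite{RS77}. Related
alignment problems are studied in~\cite{KKN07,K08}, and a mean field
model in~\cite{NL23}.

The main result of~\cite{K07}, its Theorem~1, has two statements. The
first is a formula for the objective in terms of the solution~$g$ of a
backward partial differential equation. The second says that a
measurement update strictly increases~$g$. The proof in~\cite{K07} is the
only one known to us. It obtains the first statement from small-time
expansions of Poisson probabilities and a limit of Riemann sums. For the
second, it discretizes the equation and runs an induction based on six
preliminary items.

In this paper we replace the first argument by a telescoping sum along a
sample path, and the second by a three-term algebraic identity for a
contraction. We need no time discretization, no error expansion, no
smoothness of~$g$, and no filtering theorem. Existence and uniqueness
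of~$g$, which are assumed in~\cite{K07}, come out of the same argument.

We do not prove the theorem word for word, because in that form it is
false (lemma~\ref{lem:counter}). The formula lacks a term, which we
identify exactly. This term vanishes under a condition that~\cite{K07}
uses without stating it, but it need not vanish in the model
of~\cite{K07}. The second statement always holds as a weak inequality,
while the strict inequality requires excluding some degenerate cases.
Examples show that none of the added restrictions can simply be dropped.

Our tools are classical. The telescoping argument is Dynkin's formula for
piecewise deterministic processes~\cite{D84}, combined with the
compensation formula for point processes~\cite{B81}. The contraction
comes from uniformization, which is due to Jensen~\cite{J53} and was used
by Lippman~\cite{L75} to establish structural properties of value
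functions. Monotonicity of the Kalman update is standard; see, for
instance,~\cite{S04}. The idea of deducing the second statement from
monotonicity of~$g$ is Komaee's.

\section{System Description}
We label the stations~$a$ and~$b$. Throughout, $i$ is either label,
$j$ is the other one, and $\sum_i$ runs over $i=a,b$.

A lens at station~$i$ focuses the incoming light on a photodetector,
which records the time and the position of each photon. The positions
scatter around a point determined by the alignment error of station~$i$.
The arrival rate is governed by the alignment error of station~$j$. A
photon detected at~$i$ is therefore useful twice: it contributes energy,
and it helps~$i$ aim at~$j$. The theorem below accounts for both
contributions.

\section{The Model}
Fix a horizon $T>0$. As in~\cite{K07}, station~$i$ has a state
$x_t^i\in\mathbb{R}^n$ and a control $u_t^i\in\mathbb{R}^2$, with
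\begin{equation*}
dx_t^i=A_tx_t^i\,dt+B_tu_t^i\,dt+D_t\,dw_t^i .
\end{equation*}
Here $w^a,w^b$ are standard Wiener processes, which may share components,
and $x_0^i$ is Gaussian with mean~$\hat x_0^i$ and
covariance~$\Sigma_0^i$. The alignment error, measured in the focal
plane, is $C_tx_t^i\in\mathbb{R}^2$. The matrices $A_t,B_t,C_t,D_t$ are
bounded Borel functions of~$t$.

Let $\gamma_t(\cdot,x)$ be the Gaussian density on~$\mathbb{R}^2$ with
mean~$C_tx$ and a positive definite covariance~$R_t$, Borel in~$t$.
Detector~$i$ produces a space-time point process $N^i(dt\times dr)$ with
rate $\mu_t^i\gamma_t(r,x_t^i)$ relative to the history of the whole
system. The two detectors have no simultaneous events. We write $N_t^i$
for the number of events of detector~$i$ in $[0,t)$, and
$\mathscr{B}_t^i$ for the $\sigma$-algebra generated by these events. By
the definition of a stochastic rate~\cite[Ch.~II]{B81},
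\begin{equation}\label{eq:comp}
\E\int_0^TH_t\,dN_t^i=\E\int_0^TH_t\,\mu_t^i\,dt
\end{equation}
for every bounded predictable process~$H$. Controls are admissible when
each~$u_t^i$ is $\mathscr{B}_t^i$-measurable and the resulting system is
well defined.

The optical powers enter through two nonnegative piecewise continuous
functions $\nu^a,\nu^b$ on $[0,T]$. If these are random, we fix their
sample paths, as~\cite{K07} does. The rates in~\cite{K07}, which we call
the \textit{original rates}, are
\begin{equation}\label{eq:orig}
\mu_t^i=\nu_t^i\exp\bigl(-\rho\|C_tx_t^j\|^2\bigr)
\end{equation}
with a constant $\rho>0$. At no extra cost, we allow any progressively
measurable rates with $0\le\mu_t^i\le\nu_t^i$. Given weights
$\alpha^a,\alpha^b\ge0$, the objective is the weighted received energy
\begin{equation}\label{eq:J}
J=\sum_i\E\int_0^T\alpha^i\mu_t^i\,dt .
\end{equation}
For the original rates this is the objective of~\cite{K07}.

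\section{The Control Problem}
We begin with the filter of~\cite{RS77}. Let $\mathbb{S}$ be the cone of
positive semidefinite $n\times n$ matrices. For $\Sigma\in\mathbb{S}$ put
\begin{align*}
M_t(\Sigma)&=\Sigma C_t^T\bigl(C_t\Sigma C_t^T+R_t\bigr)^{-1},\qquad
S_t(\Sigma)=\Sigma-M_t(\Sigma)C_t\Sigma,\\
h_t(\Sigma)&=\det\bigl(I+2\rho C_t\Sigma C_t^T\bigr)^{-1/2}.
\end{align*}
Define $\hat x_t^i$ and $\Sigma_t^i$ as the left continuous solutions of
\begin{align*}
d\hat x_t^i&=(A_t\hat x_t^i+B_tu_t^i)\,dt
+\int_{\mathbb{R}^2}M_t(\Sigma_t^i)(r-C_t\hat x_t^i)\,N^i(dt\times dr),\\
d\Sigma_t^i&=(A_t\Sigma_t^i+\Sigma_t^iA_t^T+D_tD_t^T)\,dt
+\bigl(S_t(\Sigma_t^i)-\Sigma_t^i\bigr)\,dN_t^i .
\end{align*}
Set $Z_t=(\Sigma_t^a,\Sigma_t^b)$,
$Q_t^i=(I+2\rho C_t\Sigma_t^iC_t^T)^{-1/2}$,
$q_t^i=\det Q_t^i=h_t(\Sigma_t^i)$, and
\begin{equation}\label{eq:muhat}
\hat\mu_t^i=\nu_t^iq_t^j\exp\bigl(-\rho\|Q_t^jC_t\hat x_t^j\|^2\bigr).
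\end{equation}
This is the average of~\eqref{eq:orig} over a Gaussian~$x_t^j$ with
mean~$\hat x_t^j$ and covariance~$\Sigma_t^j$.

Step~II of the proof in~\cite{K07} takes $\hat\mu_t^i$ as the rate
of~$N^i$ given~$\mathscr{B}_t^j$. Step~III, in passing from equation~(25)
to equation~(26) of that paper, keeps the same rate when $\Sigma_t^i$ is
given as well. In effect it assumes
$\E[\mu_t^i\,|\,\mathscr{B}_t^j,\Sigma_t^i]=\hat\mu_t^i$. To recover the
formula of~\cite{K07} we need only the following consequence of that
assumption:
\begin{equation}\label{eq:cond}
\E\bigl[\mu_t^i-\hat\mu_t^i\,\big|\,Z_t\bigr]=0
\quad\text{for $i=a,b$ and almost every $t$.}
\end{equation}

Next we introduce the backward equation. For
$Z=(\Sigma^a,\Sigma^b)\in\mathbb{S}^2$, let $S_t^iZ$ be the pair obtained
by applying $S_t$ to component~$i$, and write
\begin{equation*}
p_t^i(Z)=h_t(\Sigma^j),\qquad \cL_t^if(Z)=f(S_t^iZ)-f(Z).
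\end{equation*}
In this notation, equation~(16) of~\cite{K07} reads
\begin{equation}\label{eq:PDE}
-\frac{\partial g_t}{\partial t}
=\sum_i\nu_t^ip_t^i\bigl(\alpha^i+\cL_t^ig_t\bigr)
+\sum_i\mathrm{tr}\Bigl\{\frac{\partial g_t}{\partial\Sigma^i}
\bigl(A_t\Sigma^i+\Sigma^iA_t^T+D_tD_t^T\bigr)\Bigr\}
\end{equation}
with $g_T=0$. If $\Phi_{s,t}$ is the transition matrix of~$A$, the
characteristics of~\eqref{eq:PDE} are given by the flow
\begin{equation}\label{eq:flow}
X_{s,t}\Sigma=\Phi_{s,t}\Sigma\Phi_{s,t}^T
+\int_t^s\Phi_{s,\tau}D_\tau D_\tau^T\Phi_{s,\tau}^T\,d\tau,
\qquad s\ge t,
\end{equation}
which acts on pairs componentwise. By a \textit{solution}
of~\eqref{eq:PDE} we mean a locally bounded Borel function on
$[0,T]\times\mathbb{S}^2$ such that
\begin{equation}\label{eq:char}
g_t(Z)=\int_t^T\sum_i\nu_s^i
\bigl[p_s^i\bigl(\alpha^i+\cL_s^ig_s\bigr)\bigr](X_{s,t}Z)\,ds .
\end{equation}
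The chain rule shows that every classical solution is a solution in this
sense.

Finally, call a time $t<T$ \textit{regular} if
$\delta^{-1}\int_t^{t+\delta}\|C_s-C_t\|\,ds\to0$ as
$\delta\downarrow0$. Almost every time is regular, by Lebesgue's
differentiation theorem. If $C$ is right continuous, every $t<T$ is
regular.

\begin{theorem}\label{thm:main}
Equation~\eqref{eq:PDE} has exactly one solution~$g$. Write
$G_t^i=\alpha^i+\cL_t^ig_t$.
\begin{enumerate}
\item[(i)] For all admissible controls,
\begin{equation}\label{eq:main}
J=g_0(Z_0)-\sum_i\E\int_0^T\nu_t^iq_t^jG_t^i(Z_t)
\Bigl\{1-e^{-\rho\|Q_t^jC_t\hat x_t^j\|^2}\Bigr\}dt+\cE,
\end{equation}
where
\begin{equation*}
\cE=\sum_i\E\int_0^T(\mu_t^i-\hat\mu_t^i)\,G_t^i(Z_t)\,dt .
\end{equation*}
If~\eqref{eq:cond} holds, then $\cE=0$, and~\eqref{eq:main} is
formula~{\rm(17)} of~\cite{K07}.
\item[(ii)] We have $\cL_t^ig_t(Z)\ge0$ for all $i$, $t$, and~$Z$.
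Suppose that $(\alpha^a,\alpha^b)\ne(0,0)$, and that
$\nu_t^a\nu_t^b>0$ and $C_t\ne0$ throughout an interval
$\mathscr{I}=[t_0,t_1)\subseteq[0,T)$. Then $\cL_t^ig_t(Z)>0$ for
$i=a,b$, every regular $t\in\mathscr{I}$, and every pair~$Z$ of positive
definite matrices.
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is given in appendix~\ref{app:proof}.
\end{proof}

\begin{corollary}\label{cor:bound}
Assume~\eqref{eq:cond}. Then $J\le g_0(Z_0)$. Equality holds if, for
$i=a,b$, almost surely $C_t\hat x_t^j=0$ for almost every~$t$ with
$\nu_t^i>0$. This condition is also necessary when both weights are
positive, or when $\Sigma_0^a,\Sigma_0^b$ are positive definite and the
hypotheses in~{\rm(ii)} hold with $\mathscr{I}=[0,T)$.
\end{corollary}
\begin{proof}
In~\eqref{eq:main} we have $\cE=0$ and $G_t^i\ge0$, which gives the bound
and the sufficiency. In the last two cases $G_t^i(Z_t)>0$ for almost
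every~$t$, which gives the necessity. Here we use that $\Sigma_t^i$ stays
positive definite, by~\eqref{eq:flow} and the identity
$S_t(\Sigma)=(\Sigma^{-1}+C_t^TR_t^{-1}C_t)^{-1}$.
\end{proof}

\begin{remark}
Condition~\eqref{eq:cond} holds for all admissible controls when the
detectors are driven by the \textit{averaged rates}
$\mu_t^i=\hat\mu_t^i$. The objective~\eqref{eq:J} is then exactly
expression~(21) of~\cite{K07}, from which the calculation there proceeds.
For these rates the formula and the upper bound of~\cite{K07} hold as
printed.
\end{remark}

\begin{remark}
Part~(ii) asks only for $C_t\ne0$, where~\cite{K07} asks for full rank.
Item~(P-3) of~\cite{K07} uses full rank to assert that
$\Sigma-S_t(\Sigma)$ is positive definite. This matrix has rank at most
two, so the assertion fails for $n>2$. Our proof does not need it.
\end{remark}

The next lemma explains why the statement of~\cite{K07} had to be
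corrected. It plays no part in the proof of theorem~\ref{thm:main}.

\begin{lemma}\label{lem:counter}
Consider the original rates~\eqref{eq:orig}, with $C_t$ of full rank and
positive definite covariances.
\begin{enumerate}
\item[(i)] It can happen that $\cE\ne0$, even when $\nu^a,\nu^b$ are
strictly positive and the law of each $x_t^i$ given $\mathscr{B}_t^i$ is
exactly Gaussian with mean~$\hat x_t^i$ and covariance~$\Sigma_t^i$.
\item[(ii)] The strict inequality in theorem~\ref{thm:main}{\rm(ii)} can
fail if both weights vanish, if one of the powers vanishes, or if $t$ is
not regular.
\end{enumerate}
\end{lemma}
\begin{proof}
The examples are given in appendix~\ref{app:counter}.
\end{proof}

\section{Conclusion}
The energy formula for cooperative beam tracking follows from summing the
changes of~$g$ along a sample path. The sign of its penalty follows from
writing the backward equation in terms of convex combinations. For the
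averaged rates, these two observations establish the upper bound
of~\cite{K07}. For the original rates the formula contains the further
term~$\cE$, and we make no claim about which control is optimal.

\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}
We order symmetric matrices by the cone of positive semidefinite
matrices, and pairs componentwise. A function~$f$ is \textit{decreasing}
if $Z'\le Z$ implies $f(Z')\ge f(Z)$. We use three elementary facts.
\begin{enumerate}
\item[P-1)] By~\eqref{eq:flow}, $X_{s,t}$ preserves order and positive
definiteness.
\item[P-2)] $S_t$ preserves order, and $0\le S_t(\Sigma)\le\Sigma$.
Indeed, completing the square shows that $S_t(\Sigma)$ is the least of
the matrices $(I-KC_t)\Sigma(I-KC_t)^T+KR_tK^T$, attained at
$K=M_t(\Sigma)$. Each of them is positive semidefinite and increasing
in~$\Sigma$, and $K=0$ gives~$\Sigma$.
\item[P-3)] $0<h_t\le1$. If $\Sigma'\le\Sigma$, then
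$h_t(\Sigma')\ge h_t(\Sigma)$, with strict inequality when
$C_t(\Sigma-\Sigma')C_t^T\ne0$. This is because adding a nonzero positive
semidefinite matrix to a positive definite one increases its determinant.
\end{enumerate}

\medskip\noindent Step I: \textit{The energy formula.}
Let $g$ be a solution. Almost surely there are finitely many events in
$[0,T]$. Between events, $Z_t$ follows the flow~\eqref{eq:flow}, so
by~\eqref{eq:char} the function $t\mapsto g_t(Z_t)$ is absolutely
continuous with derivative $-\sum_i\nu_t^iq_t^jG_t^i(Z_t)$. At an event
of detector~$i$ it jumps by $\cL_t^ig_t(Z_t)$. Since $g_T=0$, summing
these changes gives
\begin{equation*}
0=g_0(Z_0)-\sum_i\int_0^T\nu_t^iq_t^jG_t^i(Z_t)\,dt
+\sum_i\int_0^T\cL_t^ig_t(Z_t)\,dN_t^i .
\end{equation*}
The last integrand is predictable because $Z_t$ is adapted and left
continuous. It is bounded because $Z_t\le X_{t,0}Z_0$. Take expectations,
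apply~\eqref{eq:comp}, and add~\eqref{eq:J} to obtain
\begin{equation*}
J=g_0(Z_0)-\sum_i\E\int_0^T(\nu_t^iq_t^j-\mu_t^i)\,G_t^i(Z_t)\,dt .
\end{equation*}
Adding and subtracting~$\hat\mu_t^i$ and using~\eqref{eq:muhat}
gives~\eqref{eq:main}. Under~\eqref{eq:cond}, conditioning on~$Z_t$ gives
$\cE=0$.

\medskip\noindent Step II: \textit{A contraction.}
Put $\nu=\nu^a+\nu^b$ and $e_{s,t}=\exp(-\int_t^s\nu_\tau\,d\tau)$, and
define
\begin{align*}
\cM_s^if(Z)&=p_s^i(Z)\bigl(\alpha^i+f(S_s^iZ)\bigr)
+\bigl(1-p_s^i(Z)\bigr)f(Z),\\
(\cK f)_t(Z)&=\int_t^Te_{s,t}\sum_i\nu_s^i\,(\cM_s^if_s)(X_{s,t}Z)\,ds .
\end{align*}
Equation~\eqref{eq:char} says that, along each characteristic, $g$ is
absolutely continuous, vanishes at~$T$, and satisfies
$-dg_s/ds=\sum_i\nu_s^i\cM_s^ig_s-\nu_sg_s$. The integrating
factor~$e_{s,t}$ turns this into the equivalent equation $g=\cK g$.

Since $\cM_s^i$ forms a convex combination and
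$\int_t^Te_{s,t}\nu_s\,ds=1-e_{T,t}$, we have
\begin{equation}\label{eq:contr}
\sup|\cK f-\cK f'|\le(1-e_{T,0})\sup|f-f'| .
\end{equation}
By Banach's fixed point theorem, applied to the bounded Borel functions,
the iterates $\cK^k0$ converge uniformly to a solution~$g$.
Estimate~\eqref{eq:contr} also holds with both suprema taken over
$\{(t,Z):Z\le X_{t,0}(cI,cI)\}$, because the flow and the maps~$S_t^i$
preserve this bounded set. These sets exhaust the domain as
$c\to\infty$, so $g$ is the only locally bounded solution.

\medskip\noindent Step III: \textit{Monotonicity.}
Let $f$ be decreasing and $Z'\le Z$. With $p=p_s^i(Z)$ and
$p'=p_s^i(Z')$, we have the identity
\begin{equation}\label{eq:key}
\begin{split}
\cM_s^if(Z')-\cM_s^if(Z)={}&p'\bigl[f(S_s^iZ')-f(S_s^iZ)\bigr]
+(1-p')\bigl[f(Z')-f(Z)\bigr]\\
&+(p'-p)\bigl[\alpha^i+f(S_s^iZ)-f(Z)\bigr].
\end{split}
\end{equation}
All three terms are nonnegative by (P-2) and (P-3). Together with (P-1),
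this shows that $\cK$ preserves the property of being decreasing in~$Z$.
Hence $g=\lim\cK^k0$ is decreasing in~$Z$. Since $S_t^iZ\le Z$, it
follows that $\cL_t^ig_t\ge0$.

\medskip\noindent Step IV: \textit{Strict inequality.}
Assume the hypotheses in~(ii). Let $t\in\mathscr{I}$ be regular and let
$Z$ be a positive definite pair. Evaluate $g=\cK g$ at $S_t^iZ$ and
at~$Z$, subtract, and apply~\eqref{eq:key}. Keeping only the third term
for station~$j$, we get
\begin{equation}\label{eq:strict}
\cL_t^ig_t(Z)\ge\int_t^{t_1}e_{s,t}\,\nu_s^j
\bigl[h_s\bigl(X_{s,t}S_t(\Sigma^i)\bigr)-h_s(X_{s,t}\Sigma^i)\bigr]
G_s^j(X_{s,t}Z)\,ds .
\end{equation}
By (P-3) the bracket is nonnegative, and it is positive whenever
\begin{equation*}
W_s=C_s\Phi_{s,t}\bigl(\Sigma^i-S_t(\Sigma^i)\bigr)\Phi_{s,t}^TC_s^T\ne0 .
\end{equation*}
With $P=C_t\Sigma^iC_t^T\ne0$ we have $W_t=P(P+R_t)^{-1}P\ne0$. As $t$ is
regular, $W_s\ne0$ on a subset of $(t,t_1)$ of positive measure.

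Thus, if $G^j>0$ at all regular times in~$\mathscr{I}$ and all positive
definite pairs, then~\eqref{eq:strict} shows that the same is true
of~$\cL^ig$, and hence of~$G^i$. Choose $j$ with $\alpha^j>0$. Then
$G^j>0$ by Step~III, so $\cL^ig>0$ and $G^i>0$ at those times and pairs.
Applying the implication again with the stations exchanged gives
$\cL^jg>0$ there as well.\qed

\section{Proof of Lemma~\ref{lem:counter}}\label{app:counter}
\noindent Part (i): Take $n=2$, $T=2$, $A=D=0$, $B=C=R=I$, $\rho=1/2$,
$(\alpha^a,\alpha^b)=(0,1)$, and zero controls. The states are constant.
Let them be independent standard Gaussian vectors $x^a,x^b$. (The shared
line-of-sight block of~\cite{K07} can be appended as an independent block
on which $C$ vanishes, without affecting the calculation.) Start with
$\nu^a=\mathbf{1}_{[0,1)}$ and $\nu^b=\mathbf{1}_{[1,2]}$.

The rate of detector~$i$ depends only on~$x^j$, so its event times are
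independent of~$x^i$. Its recorded positions are $x^i$ plus independent
standard Gaussian errors. The law of $x^i$ given $\mathscr{B}_t^i$ is
therefore Gaussian with mean~$\hat x_t^i$ and covariance~$\Sigma_t^i$.
After $k$ events this covariance is $S^k(I)=I/(k+1)$, and
$h(S^k(I))=1-1/(k+2)$.

Let $K_\lambda$ denote a Poisson variable of mean~$\lambda$. Substitution
in~\eqref{eq:PDE} verifies that
\begin{equation*}
g_t(Z)=\begin{cases}
(2-t)\,h(\Sigma^a),&1\le t\le2,\\[2pt]
\E\,h\bigl(S^{K_\lambda}(\Sigma^a)\bigr)
\ \text{ with }\lambda=(1-t)h(\Sigma^b),&0\le t\le1 .
\end{cases}
\end{equation*}
Hence $g_0(I,I)=1-F(1/2)$, where
\begin{equation*}
F(\lambda)=\E\frac1{K_\lambda+2}=\int_0^1s\,e^{-\lambda(1-s)}\,ds
\end{equation*}
is strictly convex. The actual rate of detector~$a$ on $[0,1)$ is
$U=\exp(-\|x^b\|^2/2)$, which is uniform on $(0,1)$. Consequently
$\E q_1^a=1-\E F(U)$.

Now evaluate~\eqref{eq:main}. Its left side is
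$J=\E\exp(-\|x^a\|^2/2)=1/2$. The summand with $i=a$ vanishes, since
$\hat x_t^b=0$ on $[0,1)$. On $[1,2]$ we have $G_t^b=1$, and the Gaussian
posterior gives $\E\hat\mu_t^b=\E\mu_t^b=1/2$. The summand with $i=b$ is
therefore $\E q_1^a-1/2$. By Jensen's inequality,
\begin{equation*}
\cE=\E q_1^a-g_0(I,I)=F(\E U)-\E F(U)<0 .
\end{equation*}

To make the powers strictly positive, add $\epsilon>0$ to both. The
posteriors remain Gaussian for the same reason as before. The function
$\cK g$ changes uniformly by $O(\epsilon)$, so by~\eqref{eq:contr} the
fixed point does too. The new observations can be realized by adding
events to the old ones, and the probability of any added event is at
most~$4\epsilon$. The integrands in~$\cE$ are uniformly bounded, so $\cE$
changes by $O(\epsilon)$ and stays negative for small~$\epsilon$.

\medskip\noindent Part (ii): If both weights vanish, then $g=0$. In the
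example above with $\epsilon=0$, we have $\nu_t^a=0$ and $\cL_t^bg_t=0$
on $[1,2)$. For the last case take $n=4$, $T=2$, $A=D=0$, $R=I$, and
$\nu^i=\alpha^i=1$. Let $C_t=[\,I\ \ 0\,]$ for $t\le1$ and
$C_t=[\,0\ \ I\,]$ for $t>1$. For $t\ge1$, each $(\cK^k0)_t$, and hence
$g_t$, depends only on the lower right $2\times2$ blocks of $\Sigma^a$
and~$\Sigma^b$. The matrices $S_1(I)$ and $I$ have the same lower right
block, so $\cL_1^ig_1(I,I)=0$.\qed

\begin{thebibliography}{99}
\bibitem{K07} A.~Komaee, \emph{Cooperative stochastic control for optical
beam tracking}, arXiv:math/0702616, 2007.

\bibitem{RS77} I.~B. Rhodes and D.~L. Snyder, \emph{Estimation and
control performance for space-time point-process observations}, IEEE
Trans. Automat. Control \textbf{22} (1977), 338--346.

\bibitem{KKN07} A.~Komaee, P.~S. Krishnaprasad, and P.~Narayan,
\emph{Active pointing control for short range free-space optical
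communication}, Commun. Inf. Syst. \textbf{7} (2007).

\bibitem{K08} A.~Komaee, \emph{Nonlinear detection, estimation, and
control for free-space optical communication}, Ph.D. dissertation,
University of Maryland, 2008.

\bibitem{NL23} I.~N'Doye and T.-M. Laleg-Kirati, \emph{Tracking control
of optical beam transceivers using mean field models}, arXiv:2301.10959,
2023.

\bibitem{D84} M.~H.~A. Davis, \emph{Piecewise-deterministic Markov
processes: a general class of non-diffusion stochastic models}, J. Roy.
Statist. Soc. Ser. B \textbf{46} (1984), 353--388.

\bibitem{B81} P.~Br\'emaud, \emph{Point processes and queues: martingale
dynamics}, Springer, New York, 1981.

\bibitem{J53} A.~Jensen, \emph{Markoff chains as an aid in the study of
Markoff processes}, Skand. Aktuarietidskr. \textbf{36} (1953), 87--91.

\bibitem{L75} S.~A. Lippman, \emph{Applying a new device in the
optimization of exponential queuing systems}, Oper. Res. \textbf{23}
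(1975), 687--710.

\bibitem{S04} B.~Sinopoli, L.~Schenato, M.~Franceschetti, K.~Poolla,
M.~I. Jordan, and S.~S. Sastry, \emph{Kalman filtering with intermittent
observations}, IEEE Trans. Automat. Control \textbf{49} (2004),
1453--1464.
\end{thebibliography}
\end{document}
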